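# Stability, Accuracy, and Passivity of Low-rank Balanced Truncation under Thresholds Set by the Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large-scale balanced truncation (BT) uses low-rank approximations of the Gramians, so its classical guarantees no longer apply. This paper restores them for stable finite-dimensional continuous-time systems under an explicit accuracy condition. Let $\rho$ separate the retained Hankel singular values $\sigma_i$ from the discarded ones, and let $\Gamma=\prod_i(\rho+\sigma_i)/|\rho-\sigma_i|$. Let $\nu$ bound the Hankel nuclear norms of the systems obtained by substituting the residual factors for the input matrix, the output matrix, or both. If $\nu\le\rho/(16\Gamma)$, the low-rank reduced model is stable and lies within $128\Gamma^2\nu^2/\rho$ of exact BT in the $\mathcal H_\infty$ norm. No other property of the system or of the Lyapunov solver enters. Unstable examples generated by the alternating direction implicit (ADI) method show that the power of $\Gamma$ in the threshold is optimal.

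For positive semidefinite residuals, such as those of ADI, both the threshold and the twice-the-tail error bound can be stated with the computed singular values. For such residuals, and under a second explicit threshold, low-rank bounded-real and positive-real BT also yield passive models. The proofs interpret BT as a Wiener–Hopf factorization of an all-pass function whose variable is the singular value parameter rather than the frequency.

## 1. Problem Setting

Consider the linear time-invariant system
$$G(s)=C(sI-A)^{-1}B,\qquad A\in\mathbb C^{n\times n},\quad B\in\mathbb C^{n\times m},\quad C\in\mathbb C^{p\times n}.$$
An invertible mass matrix can be absorbed into $A$ and $B$. The Gramians solve
$$AP+PA^*+BB^*=0,\qquad A^*Q+QA+C^*C=0.\tag{1}$$
The Hankel singular values $\sigma_1\ge\dots\ge\sigma_n\ge0$ are the square roots of the eigenvalues of $PQ$.

**Assumption 1.1.**

1. $A$ is Hurwitz. The realization need not be minimal.
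2. Approximations $\hat P=Z_PZ_P^*$ and $\hat Q=Z_QZ_Q^*$ are given, with residuals
$$A\hat P+\hat PA^*+BB^*=B_\perp J_1B_\perp^*,\qquad A^*\hat Q+\hat QA+C^*C=C_\perp^*J_2C_\perp,\tag{2}$$
where $J_1$ and $J_2$ are Hermitian and have norm at most one.

Every Hermitian residual has such a factorization, so the method that produced $Z_P$ and $Z_Q$ is arbitrary.

Let $\hat\sigma_1\ge\dots\ge\hat\sigma_n$ be the square roots of the eigenvalues of $\hat P\hat Q$. Let $U_1\hat\Sigma V_1^*$ be the leading rank-$r$ part of the singular value decomposition of $Z_Q^*Z_P$. Low-rank BT forms
$$\hat V=Z_PV_1\hat\Sigma^{-1/2},\qquad \hat W=Z_QU_1\hat\Sigma^{-1/2},\qquad (\hat A_r,\hat B_r,\hat C_r)=(\hat W^*A\hat V,\hat W^*B,C\hat V).$$
These matrices satisfy
$$\hat W^*\hat V=I,\qquad \hat P\hat W=\hat V\hat\Sigma,\qquad \hat Q\hat V=\hat W\hat\Sigma.\tag{3}$$
The reduced-order model (ROM) has transfer function $\hat G_r$. The same symbols without hats refer to exact BT.

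Two quantities govern the results. Write $N(H,F)$ for the sum of the Hankel singular values of $H(sI-A)^{-1}F$, that is, the nuclear norm of its Hankel operator. The accuracy of the factors is measured by any number
$$\nu\ge\max\{N(C,B_\perp),\ N(C_\perp,B),\ N(C_\perp,B_\perp)\}.\tag{4}$$
The sensitivity of truncation at a level $\rho>0$ is measured by
$$\Gamma(\rho)=\prod_{i=1}^n\frac{\rho+\sigma_i}{|\rho-\sigma_i|},\qquad \hat\Gamma(\rho)=\prod_{i=1}^n\frac{\rho+\hat\sigma_i}{|\rho-\hat\sigma_i|}.\tag{5}$$
Both are invariant under changes of state coordinates and of the time scale.

The motivation comes from the unified ADI framework of Zulfiqar, Huang, Song, and Gao [1]. It computes low-rank factors for the whole BT family from shared linear solves, so that one can choose the variant with the guarantee one needs. Those guarantees, however, are theorems about exact solutions. Moreover, [1] points out that residual norms can be poor predictors of ROM quality. This leaves open how accurate the factors must be for the guarantees to survive. It is shown below that $\nu\le\rho/(16\Gamma(\rho))$ suffices for stability and an error bound, and that no smaller power of $\Gamma$ suffices.

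## 2. Literature Review

This section recalls the facts used later and the closest earlier results. Table 1 fixes the notation.

**Table 1: Mathematical notations**

| Notation | Meaning |
|---|---|
| $j$ | $\sqrt{-1}$ |
| $Z^*$, $\Vert Z\Vert$ | Hermitian transpose and spectral norm |
| $\Vert F\Vert_\infty$ | Supremum of $\Vert F\Vert$ over real frequencies $\omega$ |
| $\mathcal P(F)$, $\mathcal Q(H)$ | Controllability Gramian of $(A,F)$, observability Gramian of $(A,H)$ |

### 2.1. Exact BT

If $\sigma_r>\sigma_{r+1}$, then $A_r$ is Hurwitz and
$$\|G-G_r\|_\infty\le2\sum_{i>r}\sigma_i.\tag{6}$$
See [2–5], and [6] for non-minimal realizations. The case $r=0$ gives $\|H(sI-A)^{-1}F\|_\infty\le2N(H,F)$.

### 2.2. Low-rank ADI Methods

The Cholesky factor ADI method (CF-ADI), with shifts $\alpha_i$ in the left half-plane, satisfies (2) with $J_1=I$ and
$$B_\perp=\theta(A)B,\qquad \theta(z)=\prod_i\frac{z-\overline{\alpha}_i}{z+\alpha_i},\qquad \hat P=P-\theta(A)P\theta(A)^*.\tag{7}$$
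The dual statements hold for $\hat Q$ [7]. The Riccati method RADI also has positive semidefinite residuals in factored form [8, 1]. The function $C(sI-A)^{-1}B_\perp$ that appears in (4) is the deflated transfer function used for shift generation in [1].

### 2.3. BT with Approximate Gramians

The absence of a stability guarantee for low-rank BT has long been recognized [9]. Zhang and Li [10] bound $\hat G_r-G_r$ in the Hankel and $\mathcal H_2$ norms in terms of $\|P-\hat P\|$ and $\|Q-\hat Q\|$. Their analysis passes through perturbations of the reduced matrices, so it depends on the realization.

Reis [11, Theorem 3.1] proves that, under a singular value gap and a non-Blaschke condition on the shifts, ADI-based ROMs are eventually stable and converge to $G_r$ in $\mathcal H_\infty$. That theorem also covers a class of infinite-dimensional systems, but it gives neither a threshold nor a rate. Guiver and Opmeer [12] develop related convergence theory for nuclear Hankel operators. Reiter and Werner [13] obtain stability of a quadrature-based variant for state-space Hermitian dissipative systems. None of these results gives a stability threshold, or an $\mathcal H_\infty$ bound, whose constants depend only on the singular values.

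### 2.4. Tools Used in the Proofs

For fixed real $\zeta$, the function $\Theta$ of Section 3.1 is closely related to the coefficient matrix of suboptimal Hankel-norm approximation [4, 14]. Factorization along invariant subspaces, and its persistence under small perturbations, belong to the theory in [15]. Blaschke products of singular values also occur in inverse spectral theory for Hankel operators [16]. The step taken here is to freeze the frequency and factorize in $\zeta$.

The unstable examples use the cross Gramian [17] and Pick's theorem [18, Chapter I]. For distinct $\xi_1,\dots,\xi_r>0$ and real $t_i$, that theorem states the following. If $[(1-t_it_k)/(\xi_i+\xi_k)]\succeq0$, then some Blaschke product $\psi$ of the right half-plane, of degree at most $r$, satisfies $\psi(\xi_i)=t_i$.

The reductions of Riccati-based BT to standard BT adapt [19, 20] to inexact solutions.

## 3. Main Work

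Section 3.1 identifies exact BT with a factorization on the circle $|\zeta|=\rho$. Section 3.2 shows that the residuals perturb this factorization by $O(\Gamma\nu/\rho)$. Stability and the error bounds follow in Section 3.3, their sharpness in Section 3.4, and the Riccati-based variants in Section 3.5.

### 3.1. BT as a Factorization of an All-pass Function

Let $\rho>0$ differ from every $\sigma_i$, and let $r\ge0$ be the number of $\sigma_i$ larger than $\rho$. For real $\omega$, define
$$\mathcal M=\begin{bmatrix}j\omega I-A&0\\0&j\omega I+A^*\end{bmatrix},\quad \mathcal X=\begin{bmatrix}0&P\\Q&0\end{bmatrix},\quad \mathcal B=\begin{bmatrix}B&0\\0&C^*\end{bmatrix},\quad \mathcal C=\begin{bmatrix}0&B^*\\-C&0\end{bmatrix}.$$
The two equations (1) become a single relation, valid for every $\omega$:
$$\mathcal M\mathcal X-\mathcal X\mathcal M=\mathcal B\mathcal C.\tag{8}$$
Set $Y=\mathcal M^{-1}$, $R=(\zeta I-\mathcal X)^{-1}$, and
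$$Y_r=\operatorname{blkdiag}\big(V(j\omega I-A_r)^{-1}W^*,\ W(j\omega I+A_r^*)^{-1}V^*\big),$$
with $Y_0=0$. Then
$$\mathcal CY\mathcal B=-\begin{bmatrix}0&G(j\omega)^*\\G(j\omega)&0\end{bmatrix},\tag{9}$$
and the same formula relates $Y_r$ to $G_r$. Finally, define the following functions of $(\zeta,\omega)$:
$$\Theta=I+\mathcal CRY\mathcal B,\qquad \Theta_r=I+\mathcal CRY_r\mathcal B,\qquad \Theta_t=\Theta_r^{-1}\Theta.$$

**Proposition 3.1.** *The following statements hold.*

1. *$\Theta^{-1}=I-\mathcal CYR\mathcal B$, $\ \Theta^{-1}\mathcal CR=\mathcal CYR\mathcal M$, and $\Theta_r^{-1}=I-\mathcal CY_rR\mathcal B$.*
2. *$\Theta_r^{\pm1}$ are analytic for $|\zeta|\le\rho$. The function $\Theta_t$ is analytic for $|\zeta|\ge\rho$, and*
$$\Theta_t=I+\zeta^{-1}\mathcal C(Y-Y_r)\mathcal B+O(\zeta^{-2}).$$
3. *For real $\omega,\omega'$, let $T(\zeta)$ be any of $\Theta_r(\zeta,\omega)$, $\ \Theta(\zeta,\omega)^{-1}\Theta(\zeta,\omega')$, and $\Theta_r(\zeta,\omega)^{-1}\Theta(\zeta,\omega')$. Then $T$ is unitary on the imaginary $\zeta$-axis, and $\|T(\zeta)^{\pm1}\|\le\Gamma(|\zeta|)$.*

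*Proof.* See Appendix A. ∎

Thus $\Theta=\Theta_r\Theta_t$ separates the retained singular values from the discarded ones. By (9), the BT error $G-G_r$ is the leading coefficient of $\Theta_t-I$.

### 3.2. Effect of the Residuals

Define
$$\hat{\mathcal X}=\begin{bmatrix}0&\hat P\\\hat Q&0\end{bmatrix},\quad \mathcal E=\mathcal X-\hat{\mathcal X},\quad \mathcal B_\perp=\begin{bmatrix}B_\perp&0\\0&C_\perp^*\end{bmatrix},\quad \mathcal C_\perp=\begin{bmatrix}0&J_1B_\perp^*\\-J_2C_\perp&0\end{bmatrix}.$$
By (1) and (2), the triple $(\mathcal E,\mathcal B_\perp,\mathcal C_\perp)$ satisfies (8). Hence so does $(\hat{\mathcal X},\mathcal B_e,\mathcal C_e)$, where
$$\mathcal B_e=\begin{bmatrix}\mathcal B&\mathcal B_\perp\end{bmatrix},\qquad \mathcal C_e=\begin{bmatrix}\mathcal C\\-\mathcal C_\perp\end{bmatrix}.$$

Ordinary matrix norms would bring the time scales of $A$ into the estimates, so a different measure is used. Let $H$ have two block columns $H_1,H_2$ of width $n$, and let $F$ have two block rows $F_1,F_2$ of height $n$. Put
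$$\langle H,F\rangle=2N(H_1,F_1)+2N(F_2^*,H_2^*).$$
This is a seminorm in each argument. Section 2.1 and (4) give
$$\|HYF\|_\infty\le\langle H,F\rangle,\qquad \langle\mathcal C,\mathcal B_\perp\rangle,\ \langle\mathcal C_\perp,\mathcal B\rangle,\ \langle\mathcal C_\perp,\mathcal B_\perp\rangle\le4\nu.\tag{10}$$

**Proposition 3.2.** *For constant matrices $H,F,L$ of compatible sizes,*
$$\langle H,\mathcal BL+\mathcal XF\rangle\le\langle H,\mathcal B\rangle\,\|L-\mathcal CYF\|_\infty,$$
$$\langle L\mathcal C+H\mathcal X,F\rangle\le\|L+HY\mathcal B\|_\infty\,\langle\mathcal C,F\rangle.$$
*Both inequalities also hold with $(\mathcal E,\mathcal B_\perp,\mathcal C_\perp)$ in place of $(\mathcal X,\mathcal B,\mathcal C)$.*

*Proof.* See Appendix B. ∎

**Proposition 3.3.** *Suppose that $\delta=4\Gamma(\rho)\nu/\rho\le1/4$, and set $d=1-\delta-\delta^2$. Then $\hat R=(\zeta I-\hat{\mathcal X})^{-1}$ exists for $|\zeta|=\rho$. Define $\Psi=I-\mathcal C_eY\hat R\mathcal B_e$ and the block matrix $K=[K_{ab}]_{a,b\in\{0,1\}}$ by*
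$$I+K=\operatorname{blkdiag}(\Theta_t,I)\,\Psi\,\operatorname{blkdiag}(\Theta_r,I).$$
*For $|\zeta|=\rho$ and every $\omega$,*
$$\|K_{00}\|\le\frac{\delta^2}{d},\qquad \|K_{01}\|,\|K_{10}\|\le\frac{\delta}{d},\qquad \|K_{11}\|\le\frac{\delta+\delta^2}{d}.\tag{11}$$
*In particular, $\|K\|\le3/4$.*

*Proof.* See Appendix C. ∎

### 3.3. Stability and Error Bounds for Low-rank BT

**Theorem 3.4.** *Let Assumption 1.1 hold. Let $\rho>0$ differ from every $\sigma_i$, let $r\ge1$ of the $\sigma_i$ exceed $\rho$, and write $\Gamma=\Gamma(\rho)$. Suppose that*
$$\nu\le\frac{\rho}{16\,\Gamma}.\tag{12}$$
*Then:*

1. *Exactly $r$ of the $\hat\sigma_i$ exceed $\rho$, and none equals $\rho$.*
2. *$\hat A_r$ is Hurwitz.*
3. *The distance to exact BT satisfies*
$$\|\hat G_r-G_r\|_\infty\le\frac{128\,\Gamma^2\nu^2}{\rho}.\tag{13}$$
4. *The functions $\hat C_r(sI-\hat A_r)^{-1}\hat W^*B_\perp$ and $C_\perp\hat V(sI-\hat A_r)^{-1}\hat B_r$ have $\mathcal H_\infty$ norm at most $18\Gamma\nu$.*

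*Proof.* See Appendix D. ∎

For ADI factors, the unknown $\sigma_i$ can be replaced by the computed $\hat\sigma_i$.

**Theorem 3.5.** *Let Assumption 1.1 hold with $J_1=I$ and $J_2=I$. Let $\rho>0$ differ from every $\hat\sigma_i$, let $r\ge1$ of the $\hat\sigma_i$ exceed $\rho$, and suppose that*
$$\nu\le\frac{\rho}{20\,\hat\Gamma(\rho)}.\tag{14}$$
*Then $\Gamma(\rho)\le\frac54\hat\Gamma(\rho)$, and Theorem 3.4 applies with the same $r$. In particular, $\hat A_r$ is Hurwitz, and*
$$\|G-\hat G_r\|_\infty\le2\sum_{i>r}\hat\sigma_i+4\nu+\frac{200\,\hat\Gamma(\rho)^2\nu^2}{\rho}.\tag{15}$$

*Proof.* See Appendix E. ∎

**Remark 1.** One always has $N(H,F)^2\le\operatorname{tr}\mathcal P(F)\operatorname{tr}\mathcal Q(H)$. If $A+A^*\preceq-2\mu I$ with a known $\mu>0$, this gives $N(H,F)\le\|H\|_{\mathrm F}\|F\|_{\mathrm F}/(2\mu)$. In that case, (14) is a stopping test that requires no further linear solves.

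**Remark 2.** Suppose that both shift sequences satisfy $\|\theta(A)\|\le cq^k$ after $k$ steps, with $q<1$. By (7), and since $\mathcal Q(C_\perp)\preceq Q$, one may take $\nu=cq^k\sqrt{\operatorname{tr}P\operatorname{tr}Q}$. Then (12) gives an explicit iteration count from which the ROM is stable, and (13) gives convergence to exact BT at the rate $q^{2k}$.

### 3.4. Sharpness of the Threshold

Condition (12) involves all the singular values, not just the gap at the truncation index. The next theorem shows that this dependence is real.

**Theorem 3.6.** *Let $\sigma_1>\dots>\sigma_n>0$ and $1\le r<n$ be given, and set*
$$\varepsilon_*=(2n+1)\int_{\sigma_{r+1}}^{\sigma_r}\ \prod_{i\ne r,r+1}\frac{|x-\sigma_i|}{x+\sigma_i}\,\frac{dx}{x}.\tag{16}$$
*There are real, stable, single-input single-output systems of order $n$, with Hankel singular values arbitrarily close to the $\sigma_i$, that have the following property. For $n$ suitable negative real shifts, used in both Lyapunov equations, CF-ADI satisfies (4) with $\nu\le\varepsilon_*\sigma_r$ and gives $\hat\sigma_r>\hat\sigma_{r+1}$, yet $\hat A_r$ has a positive eigenvalue.*

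*Proof.* See Appendix F. ∎

The product in (16) is $1/\Gamma(x)$ with two factors omitted. Section 4.3 deduces that $\Gamma$ in (12) cannot be replaced by $c\,\Gamma^a$ for any constants $c>0$ and $a<1$.

### 3.5. Riccati-based Members of the BT Family

Suppose now that $\hat P,\hat Q\succeq0$ approximate the solutions of Riccati equations, with residuals of the type produced by RADI:
$$\begin{aligned}A\hat P+\hat PA^*+BB^*\pm\hat PC^*C\hat P&=B_\perp B_\perp^*,\\ A^*\hat Q+\hat QA+C^*C\pm\hat QBB^*\hat Q&=C_\perp^*C_\perp.\end{aligned}\tag{17}$$
The ROM and the $\hat\sigma_i$ are formed from $\hat P$ and $\hat Q$ as before. The plus signs correspond to bounded-real BT.

**Theorem 3.7.** *Let $A$ be Hurwitz, and let (17) hold with plus signs. Let $\nu$ satisfy (4) with $B$ and $C$ replaced by*
$$\tilde B=\begin{bmatrix}B&\hat PC^*\end{bmatrix},\qquad \tilde C=\begin{bmatrix}C\\B^*\hat Q\end{bmatrix}.$$
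*Let $\rho$ and $r$ be as in Theorem 3.5, and assume (14). Then:*

1. *$\hat A_r$ is Hurwitz, and (15) holds.*
2. *If in addition $\hat\sigma_1<1$ and*
$$\nu\le\frac{1}{250\,\hat\Gamma(\rho)\,\hat\Gamma(1)^2},\tag{18}$$
*then $\|\hat G_r\|_\infty<1$.*

*Proof.* See Appendix G. ∎

As in exact bounded-real BT, the second conclusion does not require a small truncation error.

**Remark 3.** Positive-real BT is covered by the standard transformation, which is also used in [1]. Let the system have a feedthrough $D$ with $D_0=D+D^*\succ0$. The positive-real equations take the form (17), with plus signs, for the triple
$$(A-BD_0^{-1}C,\ BD_0^{-1/2},\ D_0^{-1/2}C).$$
Suppose that this triple satisfies all the hypotheses of Theorem 3.7, and let $F$ be its reduced transfer function. Then $\|F\|_\infty<1$. The transformation commutes with projection, so the ROM $\hat H=D+\hat G_r$ of the original system is stable by the small-gain theorem. On the imaginary axis,
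$$\hat H+\hat H^*=D_0^{1/2}(I-F^*)^{-1}(I-F^*F)(I-F)^{-1}D_0^{1/2}\succ0.$$
Hence $\hat H$ is passive.

The minus signs in (17) correspond to linear quadratic Gaussian (LQG) BT, whose error is measured through coprime factors.

**Proposition 3.8.** *Let (17) hold with minus signs, and suppose that $A_f=A-\hat PC^*C$ is Hurwitz. Set $\hat Q_f=\hat Q(I+\hat P\hat Q)^{-1}$. Then the system $(A_f,[B\ \ {-\hat PC^*}],C)$ and the approximate Gramians $\hat P,\hat Q_f$ satisfy Assumption 1.1 with $J_1=I$, $J_2=I$, and residual factors*
$$B_\perp\qquad\text{and}\qquad\begin{bmatrix}B_\perp^*\hat Q_f\\C_\perp(I+\hat P\hat Q)^{-1}\end{bmatrix}.$$
*Their computed singular values are $\hat\sigma_i/\sqrt{1+\hat\sigma_i^2}$. If (14) holds for these data, then $G$ and the low-rank LQG ROM have stable left coprime factors whose $\mathcal H_\infty$ distance is at most the corresponding right-hand side of (15).*

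*Proof.* See Appendix H. ∎

## 4. Illustrative Examples

The following examples are evaluated analytically.

### 4.1. Rapidly Decaying Singular Values

Suppose that $\sigma_{i+1}\le q\sigma_i$ for all $i$, where $q=e^{-h}<1$, and take $\rho=\sqrt q\,\sigma_r>0$. Then
$$\log\Gamma\le2\sum_{k\ge0}\log\frac{1+q^{k+1/2}}{1-q^{k+1/2}}=\sum_{l\ \mathrm{odd}}\frac{2}{l\sinh(lh/2)}\le\frac{\pi^2}{2h}.$$
The threshold (12) is therefore at least a fixed fraction of $\sigma_r$, whatever the values of $n$, $r$, and $\sigma_1/\sigma_r$, and however lightly damped the poles are. For $q=0.1$, one has $\Gamma<9$.

### 4.2. An Unstable Low-rank ROM

Let $A=\operatorname{diag}(-1,-100)$, $B=[2\ \ {-100}]^\top$, and $C=[1\ \ 1]$. The Hankel singular values are approximately $0.987$ and $0.487$. Exact BT with $r=1$ has its pole near $-0.114$.

With the shifts $-100$ and $-2.5$, one obtains $\theta(A)=\operatorname{diag}(297/707,\,0)$. The computed singular values are approximately $0.809$ and $0.485$, so the gap remains wide. Nevertheless, the low-rank ROM has its pole near $+0.147$.

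### 4.3. Slowly Decaying Singular Values

Take $n=2r$, $\sigma_i=e^{-i/r}$, and $\rho=\sqrt{\sigma_r\sigma_{r+1}}$. Each factor of $\Gamma=\Gamma(\rho)$ exceeds $\coth(1/2)>2$, so $\Gamma\ge4^r$. By symmetry and the convexity of $\log\coth$, the product in (16) is largest at $x=\rho$. Hence
$$\varepsilon_*\le\frac{4r+1}{r}\cdot\frac{\coth^2(1/(4r))}{\Gamma}\le\frac{125\,r^2}{\Gamma}.$$
Theorem 3.6 thus produces unstable ROMs with $\nu=O(\rho\log^2\Gamma/\Gamma)$ as $r\to\infty$. Along this family, (12) is optimal up to a factor $O(\log^2\Gamma)$.

A wide gap does not remove the effect. Take $r=1$, $\sigma_1=1$, and distinct $\sigma_2,\dots,\sigma_n$ sufficiently close to $1/3$. Then (16) gives $\varepsilon_*=O(n2^{-n})$. Consequently, no positive threshold for $\nu$ that depends only on $\sigma_1,\dots,\sigma_{r+1}$ can guarantee stability.

## 5. Conclusion

Low-rank BT is stable once the Hankel nuclear norms of the residual systems fall below $\rho/(16\Gamma)$. Its distance to exact BT is then quadratic in those norms. The power of $\Gamma$ in this threshold cannot be lowered, even for CF-ADI with real shifts. For positive semidefinite residuals, the twice-the-tail estimate formed from the computed singular values becomes a rigorous bound after an explicit correction. Under the stated thresholds, the same analysis gives passivity for low-rank bounded-real and positive-real BT, and a coprime factor bound for LQG BT. The numerical constants have not been optimized, and relative-error and stochastic BT have not been treated.

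## Appendix A

**Item 1.** Relation (8) is equivalent to
$$R\mathcal B\mathcal CR=\mathcal MR-R\mathcal M.\tag{19}$$
It follows that $(I-\mathcal CYR\mathcal B)\mathcal CR=\mathcal CYR\mathcal M$. Therefore
$$(I-\mathcal CYR\mathcal B)\Theta=I-\mathcal CYR\mathcal B+\mathcal CYR\mathcal MY\mathcal B=I.$$

The matrix $\Pi=\operatorname{blkdiag}(VW^*,WV^*)$ is the spectral projector of $\mathcal X$ for the eigenvalues of modulus greater than $\rho$. Since $\Pi$ commutes with $\mathcal X$, relation (8) holds on $\operatorname{Ran}\Pi$ with $\Pi\mathcal M\Pi$, $\Pi\mathcal B$, and $\mathcal C\Pi$. The inverse of $\Pi\mathcal M\Pi$ on that subspace is $Y_r$, so the same calculation gives $\Theta_r^{-1}$.

Only (8) and the invertibility of the relevant matrices were used. The identities therefore also apply to $(\hat{\mathcal X},\mathcal B_e,\mathcal C_e)$.

**Item 2.** Since $Y_r=\Pi Y_r\Pi$, the poles of $\Theta_r^{\pm1}$ lie among $\pm\sigma_1,\dots,\pm\sigma_r$. Let $Y_*$ be $Y(\omega)$ or $Y_r(\omega)$, and let primes denote evaluation at $\omega'$. Applying (19) at $\omega'$ yields
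$$(I-\mathcal CY_*R\mathcal B)(I+\mathcal CRY'\mathcal B)=I+\mathcal C(I-Y_*\mathcal M')RY'\mathcal B.\tag{20}$$
For $Y_*=Y_r$ and $\omega'=\omega$, this function is $\Theta_t$. Because $(I-Y_r\mathcal M)\Pi=0$, its poles lie in $|\zeta|<\rho$. The expansion follows from $R=\zeta^{-1}I+O(\zeta^{-2})$.

**Item 3.** Let $\Omega=\begin{bmatrix}0&I\\-I&0\end{bmatrix}$. For imaginary $\zeta\ne0$,
$$R^*=-\Omega R\Omega^{-1},\qquad Y^*=-\Omega Y\Omega^{-1},\qquad \mathcal C=\mathcal B^*\Omega,\qquad \mathcal C^*=-\Omega\mathcal B.$$
Hence $\Theta^*=I-\mathcal CYR\mathcal B=\Theta^{-1}$. By (3), $\Theta_r$ is the function $\Theta$ of the exact ROM, whose Gramians both equal $\Sigma$. It is therefore unitary too, and so is each $T$.

By (20), each $T$ contains the resolvent $R$ only once. Since $\det(\zeta I-\mathcal X)=\prod_i(\zeta^2-\sigma_i^2)$, the rational function
$$T(\zeta)\prod_i\frac{\zeta-\sigma_i}{\zeta+\sigma_i}$$
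has no pole in the open right half-plane. It has norm one on the imaginary axis, so any singularity at zero is removable. It also tends to $I$ at infinity. The maximum principle gives
$$\|T(\zeta)\|\le\prod_i\frac{|\zeta+\sigma_i|}{|\zeta-\sigma_i|}\le\Gamma(|\zeta|),\qquad \operatorname{Re}\zeta\ge0.$$
The reciprocal product gives the same bound in the left half-plane. Finally, $T(\zeta)^{-1}=T(-\overline\zeta)^*$. ∎

## Appendix B

Relation (8) gives $\mathcal XY-Y\mathcal X=Y\mathcal B\mathcal CY$. For $F'=\mathcal BL+\mathcal XF$, it follows that
$$Y\mathcal B\,(L-\mathcal CYF)=YF'-\mathcal XYF.\tag{21}$$
The upper block of $YF'$ is $(j\omega I-A)^{-1}F_1'$, and that of $\mathcal XYF$ is $P(j\omega I+A^*)^{-1}F_2$. Both are strictly proper, and their poles lie in opposite half-planes. After multiplication on the left by any row vector, they are therefore orthogonal in $L^2(d\omega)$.

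Put $c=\|L-\mathcal CYF\|_\infty$. Parseval's identity and (21) give, for every $z\in\mathbb C^n$,
$$z^*\mathcal P(F_1')z=\frac1{2\pi}\int\|z^*(j\omega I-A)^{-1}F_1'\|^2d\omega\le c^2z^*\mathcal P(B)z.$$
The lower blocks similarly give $\mathcal Q(F_2'^*)\preceq c^2\mathcal Q(C)$. Hankel singular values are monotone in each Gramian, which proves the first inequality.

The second follows by applying the same argument to the block columns of
$$(L+HY\mathcal B)\,\mathcal CY=(L\mathcal C+H\mathcal X)Y-HY\mathcal X.$$
The argument uses only (8) and the vanishing of the diagonal blocks of $\mathcal X$. It therefore also applies to $(\mathcal E,\mathcal B_\perp,\mathcal C_\perp)$. ∎

## Appendix C

Fix $\zeta$ with $|\zeta|=\rho$, and write $\Gamma=\Gamma(\rho)\ge1$. Apply Proposition 3.2 to the identities $\zeta L\mathcal CR=L\mathcal C+(L\mathcal CR)\mathcal X$ and $\zeta R\mathcal BL=\mathcal BL+\mathcal X(R\mathcal BL)$. For constant $L$, this gives
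$$\langle L\mathcal CR,F\rangle\le\frac{\|L\Theta\|_\infty}{\rho}\langle\mathcal C,F\rangle,\qquad \langle H,R\mathcal BL\rangle\le\frac{\|\Theta^{-1}L\|_\infty}{\rho}\langle H,\mathcal B\rangle.\tag{22}$$

**Step 1: an a priori estimate.** Suppose that constant matrices $v,F$ and a number $\varphi\ge0$ satisfy
$$(\zeta I-\hat{\mathcal X})v=F,\qquad \langle\mathcal C,F\rangle,\ \langle\mathcal C_\perp,F\rangle\le4\nu\varphi.$$
Define
$$y_0=\max\{\|\mathcal CYv\|_\infty,\ \|\Theta_t\mathcal CYv\|_\infty\},\qquad y_1=\|\mathcal C_\perp Yv\|_\infty.$$
Since $v=R(F-\mathcal Ev)$, Proposition 3.1(1) gives, at each frequency,
$$\mathcal CYv=\Theta^{-1}\mathcal CRY(F-\mathcal Ev),\qquad \Theta_t\mathcal CYv=\Theta_r^{-1}\mathcal CRY(F-\mathcal Ev).$$

Fix a frequency $\omega$, and treat $L=\Theta(\zeta,\omega)^{-1}$ or $L=\Theta_r(\zeta,\omega)^{-1}$ as a constant matrix. Proposition 3.1(3) gives $\|L\Theta\|_\infty\le\Gamma$. By (10), (22), and Proposition 3.2,
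$$y_0\le\frac\Gamma\rho\langle\mathcal C,F-\mathcal Ev\rangle\le\frac\Gamma\rho\big(4\nu\varphi+\langle\mathcal C,\mathcal B_\perp\rangle y_1\big)\le\delta(\varphi+y_1).$$
Similarly, $\zeta v=F+\mathcal Xv-\mathcal Ev$ gives
$$y_1\le\langle\mathcal C_\perp,v\rangle\le\frac{4\nu}{\rho}(\varphi+y_0+y_1)\le(\delta+\delta^2)(\varphi+y_1).$$
Consequently,
$$y_0\le\frac{\delta\varphi}{d},\qquad y_1\le\frac{(\delta+\delta^2)\varphi}{d}.\tag{23}$$

**Step 2: existence of $\hat R$.** If $F=0$, then $y_1=0$. Proposition 3.2 gives $\langle I,\mathcal Ev\rangle=0$, so $\mathcal Ev=0$ by (10). Hence $v=-R\mathcal Ev=0$.

**Step 3: the blocks of $K$.** Fix $\omega$, and put $F_0=\mathcal ER\mathcal B\,\Theta_r(\zeta,\omega)$. The identities $R-\hat R=\hat R\mathcal ER$ and $\Theta_t\Theta^{-1}\Theta_r=I$ give, at this frequency,
$$K=\begin{bmatrix}\Theta_t\mathcal CY\hat RF_0&-\Theta_t\mathcal CY\hat R\mathcal B_\perp\\ \mathcal C_\perp YR\mathcal B\Theta_r-\mathcal C_\perp Y\hat RF_0&\mathcal C_\perp Y\hat R\mathcal B_\perp\end{bmatrix}.$$
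For the second block column, apply (23) with $F=\mathcal B_\perp$ and $\varphi=1$.

For the first block column, (10), (22), and Proposition 3.1(3) give
$$\sup_{\omega'}\|\mathcal C_\perp Y(\omega')R\mathcal B\,\Theta_r(\zeta,\omega)\|\le\frac{4\nu\Gamma}{\rho}=\delta.$$
By Proposition 3.2, estimate (23) therefore applies to $F=F_0$ with $\varphi=\delta$. This yields $\|K_{00}\|\le\delta^2/d$ and
$$\|K_{10}\|\le\delta+\frac{\delta(\delta+\delta^2)}{d}=\frac\delta d.$$
For $\delta\le1/4$, the four block bounds imply $\|K\|\le\sqrt{58}/11<3/4$. ∎

## Appendix D

**Item 1.** For $\tau\in[0,1]$, the positive semidefinite matrices $(1-\tau)P+\tau\hat P$ and $(1-\tau)Q+\tau\hat Q$ satisfy (2) with $\tau J_1$ and $\tau J_2$. The same $\nu$ is valid along this path. By Proposition 3.3, no singular value meets $\rho$ along the path. Item 1 follows by continuity.

**A boundary relation on the circle.** Fix $\omega$. Let $\hat\Pi$ be the spectral projector of $\hat{\mathcal X}$ for the eigenvalues of modulus greater than $\rho$. Partition $u=(u_0,u_1)$ according to $\mathcal B_e$, and suppose that
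$$x\in\operatorname{Ran}\hat\Pi,\qquad g=\mathcal Mx-\mathcal B_eu\in\operatorname{Ker}\hat\Pi.\tag{24}$$
Then $f=\mathcal C_e\hat Rx$ is analytic for $|\zeta|\le\rho$. The function $h=\mathcal C_eY\hat Rg$ is analytic for $|\zeta|\ge\rho$ and vanishes at infinity. Appendix A gives $\Psi\mathcal C_e\hat R=\mathcal C_eY\hat R\mathcal M$, and hence
$$\Psi(u+f)=u+h.\tag{25}$$
Define
$$v=\operatorname{blkdiag}(\Theta_r^{-1},I)(u+f),\qquad w=\operatorname{blkdiag}(\Theta_t,I)(u+h)-u.$$
Then (25) becomes $Kv=(u-v)+w$.

On the circle, $u-v$ contains only nonnegative powers of $\zeta$, and $w$ contains only negative powers. Let $\|\cdot\|_2$ be the normalized $L^2$ norm on the circle. Orthogonality gives
$$\|v_a-u_a\|_2,\ \|w_a\|_2\le\|(Kv)_a\|_2,\qquad a=0,1.\tag{26}$$
Since $\|K\|\le3/4$, it follows that
$$\|v\|_2\le4\|u\|,\qquad \|w\|_2\le3\|u\|.\tag{27}$$

**Item 2.** Take $u=0$ in (24). By (27), $f=0$, so $\mathcal C_e\hat{\mathcal X}^kx=0$ for every $k\ge0$. Relation (8) for $\hat{\mathcal X}$ then gives $\mathcal M\hat{\mathcal X}^kx=\hat{\mathcal X}^k\mathcal Mx$ by induction. Since $\hat\Pi$ is a polynomial in $\hat{\mathcal X}$,
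$$\mathcal Mx=\mathcal M\hat\Pi x=\hat\Pi\mathcal Mx=0.$$
Thus $x=0$, and $\hat\Pi\mathcal M\hat\Pi$ is invertible on $\operatorname{Ran}\hat\Pi$. Equivalently, $j\omega$ is not an eigenvalue of $\hat A_r$.

This holds for every $\omega$ and at every point of the path in Item 1. The spectral projectors, and hence the reduced poles, vary continuously along the path. At $\tau=0$, the ROM is exact BT and is stable. Therefore $\hat A_r$ is Hurwitz.

**Items 3 and 4.** Define $\hat Y_r$ as $Y_r$ was defined, with hatted matrices. For every $u$, the solution of (24) is $x=\hat Y_r\mathcal B_eu$. Put $\eta=\|(Kv)_0\|_2$ and $d'=2d-1$. From (11) and (26),
$$\|v_1\|_2\le\frac{d\|u_1\|+\delta\|v_0\|_2}{d'},$$
and therefore
$$\eta\le\frac{\delta^2\|v_0\|_2+\delta\|v_1\|_2}{d}\le\frac{2\delta^2\|v_0\|_2+\delta\|u_1\|}{d'}.$$
Now $\|v_0\|_2\le\|u_0\|+\eta$, and $d'-2\delta^2=1-2\delta-4\delta^2\ge1/4$. Hence
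$$\|w_0\|_2\le\eta\le8\delta^2\|u_0\|+4\delta\|u_1\|.$$

By Proposition 3.1(2) and the identity $Yg=(\hat Y_r-Y)\mathcal B_eu$, the coefficient of $\zeta^{-1}$ in $w_0$ is
$$\mathcal C(\hat Y_r-Y_r)\mathcal Bu_0+\mathcal C(\hat Y_r-Y)\mathcal B_\perp u_1.$$
Its norm is at most $\rho\|w_0\|_2$. Taking $u_1=0$ and using (9) gives $\|\hat G_r-G_r\|_\infty\le8\rho\delta^2$, which is (13).

Taking $u_0=0$ gives $\|\mathcal C(\hat Y_r-Y)\mathcal B_\perp\|\le16\Gamma\nu$. The matrix $\mathcal CY\mathcal B_\perp$ is block off-diagonal, and each of its blocks has norm at most $2\nu$. Thus $\|\mathcal C\hat Y_r\mathcal B_\perp\|\le18\Gamma\nu$. Up to signs and an adjoint, its two blocks are the functions in Item 4. ∎

## Appendix E

Since $J_1=I$ and $J_2=I$, one has $P=\hat P+F_PF_P^*$ and $Q=\hat Q+F_QF_Q^*$, where $F_P=\mathcal P(B_\perp)^{1/2}$ and $F_Q=\mathcal Q(C_\perp)^{1/2}$. In particular, $\hat\sigma_i\le\sigma_i$. The nonzero $\sigma_i$ are the nonzero singular values of
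$$\begin{bmatrix}Z_Q^*Z_P&Z_Q^*F_P\\F_Q^*Z_P&F_Q^*F_P\end{bmatrix}.$$
The second block column has nuclear norm $N(C,B_\perp)$. The lower left block has nuclear norm at most $N(C_\perp,B)$. The triangle inequality therefore gives
$$\sum_i(\sigma_i-\hat\sigma_i)\le2\nu.\tag{28}$$

Write $\hat\Gamma=\hat\Gamma(\rho)$. Every factor in (5) is at least one, so $|\rho-\hat\sigma_i|\ge\rho/\hat\Gamma$. By (14) and (28), each $\sigma\in[\hat\sigma_i,\sigma_i]$ satisfies $|\rho-\sigma|\ge0.9\rho/\hat\Gamma$. In particular, $\sigma_i$ and $\hat\sigma_i$ lie on the same side of $\rho$.

The derivative of $\log\big((\rho+\sigma)/|\rho-\sigma|\big)$ with respect to $\sigma$ has modulus at most $2/|\rho-\sigma|$. Thus
$$\log\frac{\Gamma(\rho)}{\hat\Gamma}\le2\nu\cdot\frac{2\hat\Gamma}{0.9\rho}\le\frac29<\log\frac54.$$
Hence (12) holds. The argument up to this point is also valid for $r=0$. Finally, (6), (13), and (28) give (15). ∎

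## Appendix F

**Step 1: the system and the shifts.** Put $x_k=\sigma_k$ for $k\le r$ and $x_k=-\sigma_k$ for $k>r$. For a large $\Lambda$, set $\lambda_k=\Lambda^k$ and
$$A=-\operatorname{diag}(\lambda_k),\qquad C=[1\ \cdots\ 1],\qquad T=\operatorname{diag}(2x_k\lambda_k),\qquad B=TC^\top.$$
Then $P=XT$ and $Q=T^{-1}X$, where $X_{kl}=2x_k\lambda_k/(\lambda_k+\lambda_l)$. As $\Lambda\to\infty$, $X$ tends to a lower triangular matrix whose $k$th row has $x_k$ on the diagonal and $2x_k$ to its left. Since $PQ=X^2$, the Hankel singular values tend to the prescribed ones.

Fix $\varepsilon$ with $0<\varepsilon<\varepsilon_{\max}=\sqrt{1-\sigma_{r+1}/\sigma_r}$, to be specified in Step 4. Use the shifts $\alpha_k=-\lambda_k$ for $k\ne r$. Their combined factor in $\theta(-\lambda_r)$ tends to one in modulus. The remaining factor ranges over $(-1,1)$ as $\alpha_r$ ranges over the negative reals. For large $\Lambda$, one can therefore choose $\alpha_r<0$ such that $\theta(A)=\varepsilon e_re_r^\top$, where $e_r$ is the $r$th coordinate vector.

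The three nuclear norms in (4) are then $\varepsilon\sigma_r$, $\varepsilon\sigma_r$, and $\varepsilon^2\sigma_r$, so $\nu=\varepsilon\sigma_r$ is admissible. Moreover,
$$\hat P=\hat XT,\qquad \hat Q=T^{-1}\hat X,\qquad \hat X=X-\varepsilon^2\sigma_re_re_r^\top.$$
The eigenvalues of $\hat X$ tend to $\xi_k=x_k$ for $k\ne r$, and to $\xi_r=(1-\varepsilon^2)\sigma_r>\sigma_{r+1}$. For large $\Lambda$, they are real and simple, the $r$ largest in modulus are positive, and $\hat\sigma_r>\hat\sigma_{r+1}$.

**Step 2: the ROM.** Let $Z=[z_1\ \cdots\ z_r]$ contain real eigenvectors with $\hat Xz_i=\hat\sigma_iz_i$. The vectors $T^{-1}z_i$ are the corresponding left eigenvectors. Hence $\Delta=Z^\top T^{-1}Z$ is diagonal and invertible. It is positive definite because $\hat\sigma_i\Delta_{ii}=z_i^\top\hat Qz_i\ge0$.

The matrix $\hat A_r$ is similar to $\Delta^{-1}S$, where $S=Z^\top T^{-1}AZ$ is symmetric. With $t_i=C_\perp z_i/(Cz_i)$, the second equation of (2) gives
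$$-S_{ik}=(Cz_i)(Cz_k)\frac{1-t_it_k}{\hat\sigma_i+\hat\sigma_k}.\tag{29}$$
Step 3 shows that $Cz_i\ne0$ for large $\Lambda$. Thus $\hat A_r$ has a positive eigenvalue whenever the Pick matrix in (29) has a negative one.

**Step 3: the limit of $t_i$.** Normalize the limiting eigenvector $z$ for $\xi=\xi_i$ so that its $i$th entry is one. Its earlier entries vanish. Let $s_k$ be the sum of its first $k$ entries. For $k>i$,
$$(\xi-\xi_k)z(k)=2x_ks_{k-1},\qquad s_k=s_{k-1}\frac{\xi-\xi_k+2x_k}{\xi-\xi_k}\ne0.$$
Put $\kappa=(1+\varepsilon^2)\sigma_r$ and $b(\zeta)=\prod_{k>r}(\zeta-\sigma_k)/(\zeta+\sigma_k)$. The recursion gives $z(r)/s_r=2\sigma_r/(\xi+\kappa)$, which also holds for $i=r$. It further gives $s_n=s_rb(\xi)$. In the limit, therefore,
$$t_i=\frac{2\varepsilon\sigma_r}{(\xi_i+\kappa)\,b(\xi_i)}.$$

**Step 4: failure of the Pick condition.** Suppose that the limiting Pick matrix is positive semidefinite, and let $\psi$ be the Blaschke product given by Pick's theorem. Replace $\psi$ by $\frac12\big(\psi(\zeta)+\overline{\psi(\overline\zeta)}\big)$. The new function is real on the positive axis, is bounded by one, and interpolates the same data. Define
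$$\phi(\zeta)=\frac{\psi(\zeta)\,b(\zeta)\,(\zeta+\kappa)}{2\varepsilon\sigma_r}.$$
Then $\phi=1$ at $\xi_1,\dots,\xi_r$, and $\phi=0$ at $\sigma_{r+1},\dots,\sigma_n$.

By Rolle's theorem, $\phi'$ has a zero in $(\xi_{i+1},\xi_i)$ for each $i<r$. It also has a zero in $(\sigma_k,\sigma_{k-1})$ for each $k\ge r+2$. Let $\beta$ be the Blaschke product with these $n-2$ zeros. For $x\in[\sigma_{r+1},\xi_r]$,
$$|\beta(x)|\le\chi(x):=\prod_{i\ne r,r+1}\frac{|x-\sigma_i|}{x+\sigma_i}.$$
On the imaginary axis,
$$|\phi'(\zeta)|\le\frac{|\zeta+\kappa|}{2\varepsilon\sigma_r}\Big(|\psi'(\zeta)|+|b'(\zeta)|+\frac1\kappa\Big).$$

On that axis, the derivative of a Blaschke factor with zero $a$ has modulus $2\operatorname{Re}(\zeta+\overline a)^{-1}$. The Poisson average of this function at $x$ is at most $2/x$. Since $x\le\kappa$, the Poisson average of the bracket above is at most $(2n+1)/x$. The Poisson average of $\log|\zeta+\kappa|$ is $\log(x+\kappa)$, and $x+\kappa\le2\sigma_r$.

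The rational function $\phi'/\beta$ has no finite pole in the closed right half-plane. Its logarithmic modulus is therefore bounded by the Poisson integral of its boundary values. Concavity of the logarithm now gives
$$|\phi'(x)|\le\frac{(2n+1)\chi(x)}{\varepsilon x}.$$
Integrating from $\sigma_{r+1}$ to $\xi_r$ yields
$$\varepsilon\le\mathcal I(\varepsilon):=(2n+1)\int_{\sigma_{r+1}}^{(1-\varepsilon^2)\sigma_r}\chi(x)\frac{dx}{x}.$$

The function $\mathcal I$ is continuous and decreases strictly from $\varepsilon_*$ to zero on $[0,\varepsilon_{\max}]$. Choose $\varepsilon$ slightly above its fixed point, so that $\mathcal I(\varepsilon)<\varepsilon<\min\{\varepsilon_*,\varepsilon_{\max}\}$. The limiting Pick matrix then has a negative eigenvalue. By continuity, so does the Pick matrix in (29) for every sufficiently large $\Lambda$. ∎

## Appendix G

**Item 1.** Equations (17) are exactly (2) for $(A,\tilde B,\tilde C)$, with $J_1=I$ and $J_2=I$. Apply Theorem 3.5 to this system. The function $G-\hat G_r$ is a block of its error, which proves Item 1.

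**Item 2.** In the rest of this appendix, $\sigma_i$, $\Gamma$, and the objects of Sections 3.1 and 3.2 refer to $(A,\tilde B,\tilde C)$. By (18), the argument of Appendix E also applies at radius one. Hence $\rho<\sigma_1<1$ and $\Gamma(1)\le\frac54\hat\Gamma(1)$, and Proposition 3.3 is available at radius one with no retained singular values. In particular, at $\zeta=1$,
$$\operatorname{blkdiag}(\Theta,I)\Psi=I+K',\qquad \|K'\|\le\tfrac34.$$

Fix $\omega$, and set $\hat\Theta_r=I+\mathcal C_e\hat R\hat Y_r\mathcal B_e$. In Appendix D, $u+f=\hat\Theta_ru$. Evaluating the rational identity (25) at $\zeta=1$ gives
$$(I+K')\hat\Theta_r(1)u=\operatorname{blkdiag}(\Theta_r(1),I)\,(u+w(1)).$$
By (27), the coefficient of $\zeta^{-k}$ in $w$ has norm at most $3\rho^k\|u\|$. Therefore
$$\|u+w(1)\|\le\frac{1+2\rho}{1-\rho}\|u\|\le\tfrac32\Gamma(1)\|u\|.$$
Together with Proposition 3.1(3), this gives
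$$\|\hat\Theta_r(1)\|\le6\,\Gamma(1)^2.\tag{30}$$

Let $\mathcal B_0$ and $\mathcal C_0$ be formed from the original $B$ and $C$ as in Section 3.1. After a common permutation of the columns of $\mathcal B_e$ and the rows of $\mathcal C_e$,
$$\mathcal B_e=\begin{bmatrix}\mathcal B_0&\hat{\mathcal X}\mathcal B_0&\mathcal B_\perp\end{bmatrix},\qquad \mathcal C_e=\begin{bmatrix}\mathcal C_0\\-\mathcal C_0\hat{\mathcal X}\\-\mathcal C_\perp\end{bmatrix}.$$
Let $\gamma=\|\hat G_r(j\omega)\|$. Choose $z=(a,b)$ with $\|z\|=1$, $\hat G_r(j\omega)a=-\gamma b$, and $\hat G_r(j\omega)^*b=-\gamma a$. Put $u=(z,-z,0)$ and $x=\hat Y_r\mathcal B_0z$. Then $\hat R(1)\mathcal B_eu=\mathcal B_0z$ and $\mathcal C_0x=\gamma z$. The inverse formula of Appendix A gives
$$\hat\Theta_r(1)^{-1}u=u-\mathcal C_ex=\big((1-\gamma)z,\ \mathcal C_0\hat{\mathcal X}x-z,\ \mathcal C_\perp x\big).\tag{31}$$

To compute the norm of the middle block, let $M=j\omega I-\hat A_r$ and $y=M^{-1}\hat B_ra$. Projecting the second equation of (17) and using (3) gives
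$$M^*\hat\Sigma+\hat\Sigma M=\hat C_r^*\hat C_r+\hat\Sigma\hat B_r\hat B_r^*\hat\Sigma-\hat V^*C_\perp^*C_\perp\hat V.$$
Its quadratic form at $y$ yields
$$\|a-\hat B_r^*\hat\Sigma y\|^2=\|a\|^2-\|\hat G_r(j\omega)a\|^2+\|C_\perp\hat Vy\|^2.$$
The first equation of (17) gives the dual identity for $b$. Adding the two,
$$\|z-\mathcal C_0\hat{\mathcal X}x\|^2=1-\gamma^2+\|\mathcal C_\perp x\|^2.$$

The squared norm of (31) is therefore $2(1-\gamma)+2\|\mathcal C_\perp x\|^2$. Since $\|u\|^2=2$, estimate (30) and Theorem 3.4(4) imply
$$1-\gamma\ge\frac1{36\,\Gamma(1)^4}-\big(18\,\Gamma(\rho)\nu\big)^2.$$
The right-hand side does not depend on $\omega$. It is positive by (18), because $108\,(5/4)^3<250$. ∎

## Appendix H

The first equation of (17) can be written as
$$A_f\hat P+\hat PA_f^*+BB^*+\hat PC^*C\hat P=B_\perp B_\perp^*.$$
Let $R_P$ and $R_Q$ denote the left-hand sides of (17). If $\hat Q$ is invertible, put $Z=\hat P+\hat Q^{-1}=\hat Q_f^{-1}$. Direct expansion gives
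$$A_fZ+ZA_f^*+ZC^*CZ=R_P+\hat Q^{-1}R_Q\hat Q^{-1}.$$
Multiplying on both sides by $\hat Q_f$ yields
$$A_f^*\hat Q_f+\hat Q_fA_f+C^*C=\hat Q_fR_P\hat Q_f+(I+\hat Q\hat P)^{-1}R_Q(I+\hat P\hat Q)^{-1}.$$
This identity extends to singular $\hat Q$ by continuity, and it gives the stated residual factors.

Since $\hat P\hat Q_f=\hat P\hat Q(I+\hat P\hat Q)^{-1}$, the computed singular values are as stated, and the dominant spectral projector is that of low-rank LQG BT. Finally, $G=G_M^{-1}G_N$ with the stable left coprime factors
$$\begin{bmatrix}G_N&G_M-I\end{bmatrix}=C(sI-A_f)^{-1}\begin{bmatrix}B&-\hat PC^*\end{bmatrix}.$$
Projecting this realization gives the corresponding factors of $\hat G_r$. Theorem 3.5 shows that they are stable and bounds their distance from $G_N$ and $G_M$. ∎
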